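\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Long-Term Memory in Linear Bandits:\\ Phase Transitions and Limits of Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner has long-term memory if it pays less for returning to a previously good action than for finding a new one. We study when this is possible in linear bandits. There are $N$ actions in $\R^d$, the adversary is oblivious, and the comparator has $S$ segments but only $n$ distinct actions. Without memory, the regret over $T$ rounds is of order $\sqrt{dST}$, whereas the full-information theory suggests the additive rate $\sqrt{n(S+d)T}$. We show that the additive rate is unattainable. For the hardest action sets, the minimax regret is
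\[
\min\bigl\{T,\ \sqrt{dST},\ \sqrt{n(S+N)T}\bigr\}
\]
up to logarithmic and $T^{o(1)}$ factors. Thus a learner can benefit from the features or from the recurrence, but cannot combine the two benefits. Once $N\ge dS$, tracking two actions is essentially as hard as tracking all of them. The lower bound hides a recurring optimal action by moment matching, and it holds for piecewise stationary instances with known change points. The geometry of the action set matters: on the Euclidean ball, we prove that the rate is $\sqrt{(S+nd)T}$ up to logarithmic factors. Finally, we determine the regret for users who share their optimal actions, and show that it can be polynomially larger than for users who share their parameters.
\end{abstract}

\section{Introduction}

Many changing environments return to situations that have occurred before. A recommender may serve a long sequence of customers whose favorites form a small part of its catalog, and a router may alternate among a few good paths. The tracking framework of \citet{herbster1998} models change by comparing the learner with a sequence of actions that has $S$ constant segments. \citet{bousquet2002} added recurrence by requiring that the sequence use only $n$ of the $N$ actions. With full information, the regret is then of order $\sqrt{T(S\log T+n\log N)}$. The complexity of the action set is paid for once per distinct action instead of once per segment.

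Under bandit feedback there is more to gain, since this complexity is polynomial. For $K$-armed bandits, \citet{zheng2019} observed that existing long-term memory methods leave a factor of $K$ in front of $S$, and they obtained improvements for sparse losses. \citet{azizi2022} obtained improvements when $S$ is large and $n$ is small. For linear bandits in dimension $d$, the usual tracking rate is $\sqrt{dST}$ \citep[see][]{luo2022}. When the comparator has only $n$ distinct actions, splitting the horizon into independent games gives a lower bound of order $\sqrt{n(S+d)T}$. The two rates differ by a factor of order $\sqrt{\min\{d,S\}/n}$. As far as we know, it has remained open whether recurrence can remove the dimension from the price of a switch.

We answer this question for finite action sets in the worst case, and for the Euclidean ball. Two difficulties arise. First, a recurring action is good in some segments and poor in others, so its average loss need not distinguish it. Second, linear feedback reveals a little about every action in every round. A lower bound must exclude every way of accumulating this weak information over many segments, including the use of higher moments. Our contributions are the following.
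\begin{enumerate}[(a)]
\item Section~\ref{sec:finite} determines the minimax regret for $N$ actions in $\R^d$, up to logarithmic and $T^{o(1)}$ factors, and identifies two phase transitions in $N$. Our main result is the lower bound in Theorem~\ref{thm:lower}, which rules out the additive rate.
\item Section~\ref{sec:ball} shows that on the Euclidean ball the price of a switch depends on neither $d$ nor $n$.
\item Section~\ref{sec:users} treats stochastic linear bandits with many users. It gives the minimax regret when the users share a few optimal actions, and separates this model from the one in which they share a few parameters.
\end{enumerate}

\noindent\textbf{Notation.} We use $[m]=\{1,\dots,m\}$ and $a\wedge b=\min\{a,b\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\lesssim_{\log}$ also hides a fixed power of $\log(NT)$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. For weights $w$ and a set $W$, we write $w(W)=\sum_{a\in W}w(a)$.

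\section{Tracking a Small Set of Actions}

\subsection{Settings}

Let $\X\subset\R^d$ be a known compact action set. Before play, an adversary fixes loss vectors $\ell_1,\dots,\ell_T$ with $|\ip{\ell_t}{x}|\le1$ for all $x\in\X$. It also fixes a sequence of users $c_1,\dots,c_T$. In round $t$, the policy sees $c_t$, chooses $X_t\in\X$, and observes only $\ip{\ell_t}{X_t}$. The classical tracking problem has a single user. We allow several, as \citet{herbster2020} do under full information, so that the upper bounds also apply in Section~\ref{sec:users}.

An \emph{interval} is a set of consecutive rounds in the list of rounds of one user. A \emph{segment} of a comparator $u\in\X^T$ is a maximal interval on which $u$ is constant. Let $\mathcal C$ be the set of comparators with at most $S$ segments in total and at most $n$ distinct actions. We assume that at most $S$ users appear, so that $\mathcal C$ is nonempty. The regret of a policy $\pi$ and the minimax regret are
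\[
R(\pi)=\max_{u\in\mathcal C}\ \E\sum_{t=1}^T\ip{\ell_t}{X_t-u_t},
\qquad
R^*(\X)=\inf_\pi\sup_{(\ell_t),(c_t)}R(\pi).
\]
The policy knows $T$, $S$ and $n$. Throughout, $T\ge6$, $d\ge2$ and $2\le n\le S\le T$. For finite action sets, $N\ge n$ is a bound on $|\X|$, and
\begin{equation}\label{eq:V}
V:=T\wedge dS\wedge n(S+N).
\end{equation}

\subsection{Finite Action Sets}\label{sec:finite}

\subsubsection{Methodology}\label{sec:method}

We use one of two policies, according to which has the smaller guarantee. The first uses the features. It runs the exponential weights method of \citet{bubeck2012} over all comparators and is recalled in Appendix~\ref{app:ew}.

The second policy ignores the features and uses the recurrence. Identify $\X$ with $[N]$ and put $y_t(a)=(1+\ip{\ell_t}{x_a})/2\in[0,1]$. The policy tracks the best action in a small menu and tests other actions against this baseline. An action that passes a test becomes more likely to enter the menu. A second, independently drawn menu earns a gain that pays for the growth of both menus.

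Doubling and rounding the weights follows online set cover \citep{alon2009}. The learners combine fixed share \citep{herbster1998}, specialists \citep{freund1997} and implicit exploration \citep{neu2015}. Searching for improvements over a main learner on dyadic intervals also appears in \citet{zhang2026}, where the purpose is adaptation to $S$.

Set
\[
L=5\log(2NT),\quad \eta=\sqrt{\frac{S+N}{nLT}},\quad \lambda=\frac{24L}{\eta},\quad J=\lceil24L\eta^2T\rceil,\quad \kappa=\lceil N/J\rceil .
\]
Let $H$ be the largest power of two not exceeding $T\wedge\lambda^2/(1536\kappa L)$. If $\eta>1$ or $H<\lambda$, the policy plays arbitrarily.

\paragraph{Menus.} Every action starts with weight $w(a)=2^{-\lceil\log_2N\rceil}$. Whenever $w(a)$ takes a new value, including the initial one, $a$ is inserted into a menu $M$ with probability $w(a)$. Independently, it is inserted into a menu $M'$ with the same probability. Actions are never removed. We write $M_t,M'_t$ for the menus at the start of round $t$, and set $\delta_t=9\eta(1+|M_t|)$ and $\delta'_t=9\eta(1+|M'_t|)$.

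\paragraph{Learners.} Each user has two learners, which act only in that user's rounds. The first keeps a probability vector $v$ on $\{0\}\cup[N]$, initially uniform, where index $0$ stands for action $1$. It normalizes the restriction of $v$ to $M_t\cup\{0\}$ to a distribution $q$, draws $i\sim q$, and proposes the corresponding action $A_t$. If it receives feedback, it sets $\hat y(i)=3y_t(i)/(q(i)+3\eta)$. All other estimates are zero. For each $a\in M_t\cup\{0\}$, it multiplies $v(a)$ by $e^{-\eta\hat y(a)}/\sum_{a'}q(a')e^{-\eta\hat y(a')}$. It then replaces every coordinate $v(a)$ by $(1-1/T)v(a)+1/((N+1)T)$.

The second learner proposes $A'_t$ in the same way. It uses the menu $M'_t$, and its index $0$ stands for $A_t$.

\paragraph{Tests.} For a power of two $h\le H$, a \emph{block} of length $h$ consists of the visits numbered $(j-1)h+1,\dots,jh$ of one user, for some $j\ge1$. It is \emph{complete} if all these visits occur, and \emph{long} if $h\ge\lambda$. Put $\rho_h=128Lh/\lambda^2$.

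Partition $[N]$ into $J$ ordered groups of size at most $\kappa$, allowing empty groups. When a long block $I$ begins, draw a group $\Gamma_I$ uniformly at random and start a test with score zero for each $a\in\Gamma_I$. In each round, after the proposals are drawn, an independent selector chooses one of the following.
\begin{itemize}
\item With probability $1/3$, play $A_t$ and give feedback to the first learner.
\item With probability $1/3$, play $A'_t$ and give feedback to the second learner.
\item For each long length $h$ and each $j\in[\kappa]$, choose each of $(h,j,+)$ and $(h,j,-)$ with probability $\rho_h$. Let $I$ be the current block of length $h$ and $a$ the $j$th member of $\Gamma_I$. On $+$, play $A_t$ and add $y_t(A_t)$ to the score of $(I,a)$. On $-$, play $a$ and subtract $y_t(a)$. If this test does not exist or has stopped, just play $A_t$.
\item With the remaining probability, play $A_t$.
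\end{itemize}
The test outcomes have total probability at most $4\kappa\rho_H\le1/3$. A test stops as soon as its score is below $-\rho_hL\lambda$.

After the last round of a long block $I$, the block is \emph{processed}, shorter blocks first. The test $(I,a)$ \emph{passes} if it has not stopped and its score is at least $\rho_h(3\lambda/4+\sum_{t\in I}\delta_t)$. In that case $w(a)$ is doubled, provided that $w(a)<1$ and $w(a)$ has not changed since $I$ began.

\subsubsection{Theoretical Guarantee}

The upper bound is the better of the two guarantees, and the lower bound shows that no policy does substantially better. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}, respectively.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\X\subset\R^d$ with $|\X|\le N$,
\[
R^*(\X)\lesssim T\wedge\sqrt{dT(S\log T+n\log N)}\wedge\log^{7/2}(NT)\sqrt{n(S+N)T}.
\]
In particular, $R^*(\X)\lesssim_{\log}\sqrt{TV}$.
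\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $T,d,N,S,n$ as above, some $\X\subset\R^d$ with $|\X|\le N$ satisfies
\[
R^*(\X)\gtrsim\frac{\sqrt{TV}}{\Psi},
\qquad
\Psi:=(\log T)^C\exp\bigl(C\sqrt{\log S\,\log\log T}\bigr)=T^{o(1)}.
\]
The bound holds with a single user, even if the boundaries of the segments are announced.
\end{theorem}

When $n\le d$ and $T\ge dS$, the rate has three regimes in the number of actions.
\begin{itemize}
\item \textbf{Few actions.} For $N\lesssim S$, the rate is $\sqrt{nST}$, the same as if the $n$ recurring actions were known.
\item \textbf{Intermediate range.} For $S\lesssim N\lesssim dS/n$, the rate is $\sqrt{nNT}$. It grows polynomially in $N$ even when $N$ far exceeds $d$, although static regret depends on $N$ only logarithmically.
\item \textbf{Many actions.} For $N\gtrsim dS/n$, the rate is $\sqrt{dST}$, the same as without any restriction on $n$.
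\end{itemize}
For example, take $n=2$, $d=S=T^{1/3}$ and $N=T^{2/3}$. Splitting the horizon gives a lower bound of order $T^{2/3}$. Theorem~\ref{thm:lower} gives $T^{5/6-o(1)}$, which has the correct exponent.

The hard action set consists of one default action and many nearly orthogonal vectors. In each segment, the mean rewards of these vectors fluctuate below that of the default action. One hidden vector occasionally rises above it, but its fluctuation has the same low-order moments as the others. The indirect information supplied by the features then fails to identify it. The learner has to play it many times within one segment, and it can do this for fewer than $d$ vectors per segment.

For ordinary $K$-armed bandits we have $d=N=K$, and \eqref{eq:V} yields $\sqrt{n(S+K)T}$, so the obstruction is absent. This agrees with the rate for stochastic contexts that fall into $n$ groups with identical rewards, a problem studied by \citet{lee2023} and sharpened by \citet{lu2026}. The lower bound of order $\sqrt{KST}$ in \citet{zheng2019} does not restrict $n$. By Theorem~\ref{thm:upper}, it cannot hold for $n=2$ against an oblivious adversary when $K$ and $S$ are large. Theorem~\ref{thm:lower} therefore needs many more actions than dimensions.

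\subsection{The Euclidean Ball}\label{sec:ball}

A large number of actions does not by itself prevent long-term memory. Let $\mathbb B^d$ be the Euclidean unit ball, for which the constraint on the losses is $\|\ell_t\|\le1$.

\begin{theorem}[Minimax regret on the ball]\label{thm:ball}
With $V_\circ=T\wedge(S+nd)$,
\[
\sqrt{TV_\circ/\log T}\ \lesssim\ R^*(\mathbb B^d)\ \lesssim\ \sqrt{TV_\circ}\,\log T .
\]
\end{theorem}

For $n\ll S$, this improves on the rate $\sqrt{dST}$ of \citet{luo2022}, although our policy is not computationally efficient. The proof, in Appendix~\ref{app:ball}, uses the exploration probability of \citet{bubeck2012} with random sign vectors as probes. One such probe estimates the loss of every fixed action with constant variance.

\section{Sharing Optimal Actions across Users}\label{sec:users}

\subsection{Settings}

Let $|\X|\le N$. There are $S$ users, who arrive in a fixed known order, and each appears $\tau=T/S$ times, where $S$ divides $T$. User $i$ has an unknown parameter $\vartheta_i\in\R^d$ with $|\ip{\vartheta_i}{x}|\le1$ on $\X$. The policy observes the reward $Y_t=\ip{\vartheta_{c_t}}{X_t}+\xi_t$, where the $\xi_t$ are independent standard normal variables. Its regret is
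\begin{equation}\label{eq:stoch}
\E\sum_{t=1}^T\Bigl(\max_{x\in\X}\ip{\vartheta_{c_t}}{x}-\ip{\vartheta_{c_t}}{X_t}\Bigr).
\end{equation}
The users \emph{share $n$ optimal actions} if some set of $n$ actions contains a maximizer for each user, as in \citet{azizi2022}. They \emph{share $n$ parameters} if the $\vartheta_i$ take at most $n$ values, as in clustered bandits \citep{gentile2014,lee2023}. The second condition implies the first. Let $R^{\rm act}(\X)$ and $R^{\rm par}(\X)$ be the minimax values of \eqref{eq:stoch} under the first and second condition.

\subsection{Theoretical Results}

\begin{theorem}[Shared optimal actions]\label{thm:users}
For every arrival order, with $\Psi$ as in Theorem~\ref{thm:lower},
\[
\sqrt{TV}/\Psi\ \lesssim\ \sup_{\X\subset\R^d,\ |\X|\le N}R^{\rm act}(\X)\ \lesssim_{\log}\ \sqrt{TV}.
\]
\end{theorem}

Learning separately for each user gives regret $\lesssim_{\log}\sqrt{dST}$. When $N\gtrsim dS/n$, collaboration therefore cannot improve the worst-case rate by more than logarithmic factors and $\Psi$. Shared parameters behave differently, because second moments reveal their span. The next result, proved in Appendix~\ref{app:par}, follows from this known idea \citep{kong2020} and is included for comparison.

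\begin{proposition}[Shared parameters]\label{prop:par}
If the users arrive in round-robin order, then every $\X$ with $|\X|\le N$ satisfies
\[
R^{\rm par}(\X)\lesssim_{\log}\sqrt{nST}+n^{3/4}d\,S^{-1/4}\,T.
\]
\end{proposition}

Take $n=2$, $S=d^6$ and $T=N=d^7$. With two shared parameters, the regret is $\lesssim_{\log}T^{13/14}$. With two shared optimal actions, it can be $T^{1-o(1)}$.

\section{Conclusion and Discussion}

We have determined the polynomial order of the regret for tracking a small set of actions in linear bandits. On the hardest action sets, it is essentially optimal to use either the features or the recurrence alone. On the Euclidean ball, the dimension is paid for only once per distinct action.

Our bounds for finite action sets differ by the factor $\Psi$, and we do not know whether its superlogarithmic part is necessary. The policies are tuned with $S$ and $n$, and those that enumerate comparators are not efficient. It would also be useful to have a geometric quantity that determines the price of a switch for each individual action set.

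\appendix

\section{Proofs of the Lower Bounds for Finite Action Sets}\label{app:lower}

We prove the lower bound in Theorem~\ref{thm:users} and then deduce Theorem~\ref{thm:lower}. Replacing $N$ by $N\wedge T$ does not change $V$, so assume $N\le T$. Put $b=8\sqrt{\log T}$. A centered normal variable of variance at most one exceeds $b/2$ in absolute value with probability at most $2T^{-8}$. We have $V\le V_1+V_2$, where
\[
V_1=T\wedge(d\wedge n)S,\qquad V_2=T\wedge dS\wedge nN .
\]
It suffices to give an action set for each of these two terms.

\subsection{The term $V_1$}

This is the argument of \citet{auer2002}. Let $\X$ consist of $m=d\wedge n$ standard basis vectors. Independently for each user, a uniformly chosen action has mean $\Delta=\frac12(1\wedge\sqrt{m/\tau})$, and the others have mean zero.

Fix a user, and let $n_j$ be its expected number of plays of action $j$ when all its means are set to zero. By Pinsker's inequality, this expectation is at most $n_j+\tau\Delta\sqrt{n_j}/2$ when $j$ is the good action. The average over $j$ is at most $\tau/m+\tau\Delta\sqrt{\tau/m}/2\le3\tau/4$. Hence
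\begin{equation}\label{eq:V1}
R^{\rm act}(\X)\ge T\Delta/4=\sqrt{TV_1}/8\ge\sqrt{TS}/8 .
\end{equation}

\subsection{The term $V_2$}

Put $r=n-1$, $s=\lfloor S/r\rfloor$ and
\[
B=\tau\wedge\frac{d-2}{5\log T}\wedge\frac{N-1}{8s}.
\]
If $B<16$, or if $T$ is below an absolute constant, then $V_2\lesssim S\log T$ and \eqref{eq:V1} suffices. We assume from now on that neither is the case.

\paragraph{A moment-matched law.} Let $\gamma$ be the standard normal law. The following perturbation of $\gamma$, and its use along a hidden direction, follow \citet{dks2017}. Moment matching for Gaussian mixtures is a classical tool for lower bounds \citep[e.g.,][]{cai2011}.

\begin{lemma}\label{lem:moment}
Let $k\ge1$ and $p=1/\bigl(3(k+1)^2(4b)^k\bigr)$. There is a probability measure $\nu$ with $\nu(\{2b\})=p$ such that $\mu=\nu-\gamma$ is supported on $[-1,1]\cup\{2b\}$, satisfies $|\mu|(\R)\le1$, and integrates every polynomial of degree at most $k$ to zero.
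\end{lemma}

\begin{proof}
Let $P_l$ be the Legendre polynomials, and define $f(z)=\sum_{l=0}^k\frac{2l+1}{2}P_l(2b)P_l(z)$ on $[-1,1]$. By orthogonality, $\int_{-1}^1fQ=Q(2b)$ for every polynomial $Q$ of degree at most $k$. We have $|P_l|\le1$ on $[-1,1]$ and $|P_l(2b)|\le(4b)^l$, so $p|f|\le1/6$. Let $\mu$ be the mass $p$ at $2b$ minus the measure with density $pf$ on $[-1,1]$. Then $|\mu|(\R)\le p+1/3\le1$. The normal density exceeds $1/6$ on $[-1,1]$, so $\nu=\gamma+\mu$ is a probability measure.
\end{proof}

We take
\[
k=\Bigl\lceil\sqrt{\frac{\log S}{\log\log T}}\Bigr\rceil,\qquad
\sqrt\varepsilon=\frac{s^{-1/(k+1)}}{8b},\qquad
\sigma^2=\frac{\varepsilon B}{2\tau}.
\]
Since $B\le\tau$, we have $\sigma\le1/(8b)$. Moreover,
\begin{equation}\label{eq:loss}
\log(1/p)+\frac{\log s}{k+1}\lesssim\sqrt{\log S\,\log\log T}+\log\log T .
\end{equation}
In particular, $p\ge1/T$ because $T$ is large.

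\paragraph{The instance.} Choose unit vectors $v_1,\dots,v_{N-1}\in\R^{d-2}$ with $\ip{v_j}{v_l}^2\le1/B$ for $j\ne l$. By Hoeffding's inequality, normalized random sign vectors fail this condition with probability at most $N^2e^{-(d-2)/(2B)}\le T^{-1/2}$, so such vectors exist. The actions are
\[
x_0=(0,0,1),\qquad x_j=(v_j,1,1),\quad j\in[N-1].
\]
User $i$ has parameter $\vartheta_i=\sigma(\theta_i,-b,0)$ with $\theta_i\in\R^{d-2}$. The mean reward of $x_0$ is zero, and that of $x_j$ is $\sigma(\ip{\theta_i}{v_j}-b)$.

Form $r$ classes of $s$ users, and set $\theta_i=0$ for the remaining users. Each class independently draws a hidden index $j$ uniformly from $[N-1]$. Given $j$, its users have
\[
\theta_i=z_iv_j+\theta_i^\perp ,
\]
where $z_i\sim\nu$, the vector $\theta_i^\perp$ is standard normal on $v_j^\perp$, and all these variables are independent.

\paragraph{The hidden action is rarely found.} Fix a policy and a class. We regard the parameters and noise of all other users as part of the randomization of the policy. Let $\PP_j$ be the law when the hidden index is $j$. Let $\PP_0$ be the law when the $\theta_i$ of the class are instead independent standard normal vectors. Let $E_j$ be the event that some user of the class plays $x_j$ more than $\tau/B$ times. Each user can do so for at most $B$ indices, so
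\begin{equation}\label{eq:count}
\frac1{N-1}\sum_j\PP_0(E_j)\le\frac{sB}{N-1}\le\frac18 .
\end{equation}

\begin{lemma}\label{lem:hidden}
For every $j$ and every user $i_0$ of the class, $\PP_j(E_j\mid z_{i_0}=2b)\le\PP_0(E_j)+9/32$.
\end{lemma}

\begin{proof}
Modify the policy so that, at the first moment when it is about to cause $E_j$, it plays $x_0$ instead and continues to do so. Under any law, the probability that this modification is triggered equals the probability of $E_j$ for the original policy.

Under $\PP_0$ we can also write $\theta_i=z_iv_j+\theta_i^\perp$, now with $z_i\sim\gamma$. The two laws in the lemma thus differ only in the law of $z=(z_i)$. Include the randomization of the policy and all $\theta_i^\perp$ in the transcript. After subtracting known terms, a round of user $i$ yields
\[
Y'_t=\alpha_tz_i+\xi_t ,
\]
where $\alpha_t=\sigma\ip{v_l}{v_j}$ if $x_l$ is played with $l\ge1$, and $\alpha_t=0$ if $x_0$ is played. The coefficient $\alpha_t$ is determined by the earlier transcript. For the modified policy, the rounds of each user satisfy
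\[
\sum_t\alpha_t^2\le\sigma^2(\tau/B+\tau/B)=\varepsilon .
\]
Append one more observation of the same form for each user, with the coefficient that makes this sum exactly $\varepsilon$.

Let $W_i=\sum_t\alpha_tY'_t$, summed over the observations of user $i$. The density of the transcript given $z$, relative to its law given $z=0$, is $\prod_i\exp(z_iW_i-\varepsilon z_i^2/2)$. This integrates to one for every $z\in\R^s$. Hence, given $z=0$, the $W_i$ are independent $\mathcal N(0,\varepsilon)$ variables.

For a finite signed measure $\omega$, put $F_\omega(w)=\int e^{zw-\varepsilon z^2/2}\,\omega(dz)$. If the $z_i$ are independent with laws $\omega_i$, the transcript has density $\prod_iF_{\omega_i}(W_i)$. The factors are independent and nonnegative with mean one. By telescoping, the total variation distance between the two laws of the transcript is at most
\[
\tfrac12\E\bigl|e^{2bW-2\varepsilon b^2}-F_\gamma(W)\bigr|+\tfrac{s}{2}\,\E|F_\mu(W)|,\qquad W\sim\mathcal N(0,\varepsilon).
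\]
The first term is the distance between $\mathcal N(2b\varepsilon,\varepsilon)$ and the mixture of $\mathcal N(z\varepsilon,\varepsilon)$ over $z\sim\gamma$. By convexity and Pinsker's inequality, it is at most $\sqrt\varepsilon(2b+1)/2\le1/4$. For the second term, Lemma~\ref{lem:moment} gives
\[
\E F_\mu(W)^2=\iint e^{\varepsilon zz'}\mu(dz)\mu(dz')
=\sum_{l>k}\frac{\varepsilon^l}{l!}\Bigl(\int z^l\,d\mu\Bigr)^2
\le\sum_{l>k}\frac{(4b^2\varepsilon)^l}{l!}\le(4b^2\varepsilon)^{k+1}.
\]
Therefore $\E|F_\mu(W)|\le(2b\sqrt\varepsilon)^{k+1}\le1/(16s)$, and the second term is at most $1/32$.
\end{proof}

\paragraph{Regret.} Call user $i$ \emph{missed} if $z_i=2b$ and $E_j$ fails, where $j$ is the hidden index of its class. By \eqref{eq:count} and Lemma~\ref{lem:hidden}, each of the $rs\ge S/2$ users in the classes is missed with probability at least $p(1-1/8-9/32)\ge p/2$.

Let $\mathcal G$ be the event that every such user, with hidden index $j$, satisfies
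\[
z_i\in[-b/2,b/2]\cup\{2b\}\qquad\text{and}\qquad|\ip{\theta_i^\perp}{v_l}|\le b/2\ \text{ for all }l\ne j .
\]
It depends only on the instance, and $\PP(\mathcal G^c)\le2SNT^{-8}\le p/8$. Since $B\ge16$, on $\mathcal G$ we have $|\ip{\theta_i}{v_l}|\le2b/4+b/2=b$ for $l\ne j$. Thus every action other than $x_j$ has nonpositive mean, and all means are at most $2\sigma b\le1$ in absolute value. It follows that $x_0$ and the $r$ hidden actions contain a maximizer for every user. Every instance in $\mathcal G$ is therefore admissible.

On $\mathcal G$, a missed user loses at least $\sigma b$ in each of at least $\tau/2$ rounds. All summands in \eqref{eq:stoch} are nonnegative. Hence some instance in $\mathcal G$ has regret at least
\[
\frac{\sigma b\tau}{2}\Bigl(\frac{pS}{4}-S\,\PP(\mathcal G^c)\Bigr)\ge\frac{\sigma bpT}{16}
=\frac{p\,s^{-1/(k+1)}}{128}\sqrt{\frac{T^2B}{2\tau}} .
\]
Finally, $TB/\tau=SB\gtrsim V_2/\log T$, because $S/s\ge r\ge n/2$. Together with \eqref{eq:loss}, this proves the lower bound in Theorem~\ref{thm:users}.

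\subsection{Proof of Theorem~\ref{thm:lower}}

Use only the first $S\lfloor T/S\rfloor\ge T/2$ rounds and set the later losses to zero. We may then assume that $S$ divides $T$. Let the $S$ users of the stochastic instance arrive one after another, and regard them as $S$ announced segments of a single user.

For each of the two action sets above, there is a vector $e$ with $\ip{e}{x}=1$ on $\X$. Set $\ell_t=-(\vartheta_{c_t}+\xi_te)/b$. An adversarial policy gives a stochastic policy when it is fed $-Y_t/b$, clipped to $[-1,1]$.

With probability at least $1-2T^{-7}$, all $|\xi_t|\le b/2$. In that case the losses are admissible and no clipping occurs. The noise is common to all actions, so the regret against the sequence of optimal actions is exactly $1/b$ times the sum inside \eqref{eq:stoch}. That sum is at most $2T$, so the exceptional event contributes at most $4T^{-6}$ to \eqref{eq:stoch}. This is less than half of the bound in \eqref{eq:V1}. For the harder of the two action sets, some admissible realization thus has regret at least $1/(2b)$ times the stochastic lower bound. The factor $b$ is absorbed by enlarging $C$. \qed

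\section{Proofs of the Upper Bounds for Finite Action Sets}\label{app:upper}

The bound $2T$ is immediate. We analyze the two policies in turn.

\subsection{The first policy}\label{app:ew}

A \emph{rule} consists of a list of $n$ actions and a list of $S$ pairs in $[T]\times[n]$, each of which marks a round with an action. In round $t$, it recommends the action at the latest marked round of user $c_t$ up to and including $t$, with a fixed convention for missing or conflicting marks. Recommendations can be computed online, and every comparator in $\mathcal C$ is produced by a rule. The set $\U$ of rules satisfies $\log|\U|\le n\log N+2S\log T$. We write $u_t$ for the recommendation of rule $u$.

Given estimates $g_t(u)$ and a step size $\alpha$ with $\alpha|g_t(u)|\le1$, put $q_t(u)\propto\exp(-\alpha\sum_{t'<t}g_{t'}(u))$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives the standard bound
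\begin{equation}\label{eq:ew}
\sum_t\bigl(\ip{q_t}{g_t}-g_t(u)\bigr)\le\frac{\log|\U|}{\alpha}+\alpha\sum_t\ip{q_t}{g_t^2},\qquad u\in\U .
\end{equation}

We may assume that $\X$ spans $\R^d$. By \citet{kiefer1960}, some distribution $\phi$ on $\X$ has a second-moment matrix $\Sigma$ with $x^\top\Sigma^{-1}x\le d$ on $\X$. Let $\alpha\le1/(2d)$. Draw $X_t$ from $\phi$ with probability $d\alpha$, and otherwise follow a rule drawn from $q_t$. Let $Q_t$ be the conditional second-moment matrix of $X_t$, and set $g_t(u)=\ip{\ell_t}{X_t}\,u_t^\top Q_t^{-1}X_t$.

Since $Q_t\succeq d\alpha\Sigma$, we have $\alpha|g_t(u)|\le1$. Conditionally on the past, $g_t(u)$ has mean $\ip{\ell_t}{u_t}$, and $\ip{q_t}{g_t^2}$ has mean at most $\sum_uq_t(u)u_t^\top Q_t^{-1}u_t\le2d$. By \eqref{eq:ew}, the regret is at most $\log|\U|/\alpha+4d\alpha T$. Take $\alpha=\sqrt{\log|\U|/(4dT)}$. If this exceeds $1/(2d)$, the bound $2T$ suffices.

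\subsection{The second policy}

We show that the regret for the losses $y_t$ is at most a constant multiple of
\begin{equation}\label{eq:target}
L^3(S+N)/\eta+L^4n\eta T,
\end{equation}
which is the third bound in Theorem~\ref{thm:upper}. The definitions give
\begin{equation}\label{eq:par}
\frac{\lambda T}{H}\lesssim\lambda+\kappa\eta T\lesssim\lambda+\eta T+\frac N\eta,
\qquad nJ\le S+24nL\eta^2T .
\end{equation}
If $\eta>1$ or $H<\lambda$, then $T$ is at most a constant multiple of \eqref{eq:target}. We exclude these cases.

\paragraph{A good event.} If $Z_t$ is adapted, $\alpha>0$ and $\alpha Z_t\le1$, then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mart}
\sum_tZ_t\le\sum_t\bigl(\E_tZ_t+\alpha\E_tZ_t^2\bigr)+L/\alpha ,
\end{equation}
where $\E_t$ conditions on the past. This follows from $e^x\le1+x+x^2$ and Markov's inequality.

For a long block $I$ and any action $a$, define the \emph{virtual score} as the score that $(I,a)$ would have if its test were started and never stopped, using the actual selectors and proposals. A \emph{sublevel set} of a complete block $I$ is a nonempty set of the form $\{a:\sum_{t\in I}y_t(a)\le y\}$. There are at most $N$ of them. They are deterministic because the adversary is oblivious.

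\begin{lemma}\label{lem:good}
With probability at least $1-(NT)^{-3}$, the following statements hold.
\begin{enumerate}[(i)]
\item For every interval $I$, and every $a$ that is $0$ or belongs to $M$ when $I$ begins,
\[
\sum_{t\in I}\bigl(y_t(A_t)-y_t(a)-\delta_t\bigr)\le\lambda/8 .
\]
The same holds for the second learner with $A'_t$, $M'$ and $\delta'_t$.
\item On every prefix $P$ of every long block of length $h$, the virtual score of every $a$ is within $\rho_h\lambda/4$ of $\rho_h\sum_{t\in P}(y_t(A_t)-y_t(a))$.
\item At the start of every round, every sublevel set $W$ with $w(W)>L$ intersects $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In each round of $I$, $\log v(a)$ increases by at least
\[
\log(1-1/T)-\eta\hat y(a)+\eta\ip{q}{\hat y}-\tfrac{\eta^2}{2}\ip{q}{\hat y^2}.
\]
Since $1/((N+1)T)\le v(a)\le1$, summing gives
\[
\sum_I\bigl(\ip{q}{\hat y}-\tfrac\eta2\ip{q}{\hat y^2}\bigr)\le\sum_I\hat y(a)+L/\eta .
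\]
We have $\eta\hat y(a)\le1$ and $\E_t\hat y(a)+\eta\E_t\hat y(a)^2\le y_t(a)$. Hence \eqref{eq:mart} gives $\sum_I\hat y(a)\le\sum_Iy_t(a)+L/\eta$.

Next, let $Z_t=y_t(A_t)-\ip{q}{\hat y}+\frac\eta2\ip{q}{\hat y^2}$. It lies in $[-3,1]$ with feedback and in $[0,1]$ without feedback, so $\E_tZ_t^2\le4$. Also,
\[
\E_tZ_t\le\sum_{a'}\Bigl(\frac{3\eta q(a')}{q(a')+3\eta}+\frac{3\eta q(a')^2}{2(q(a')+3\eta)^2}\Bigr)\le\frac{\delta_t}{2}.
\]
Thus \eqref{eq:mart} with $\alpha=\eta$ gives $\sum_IZ_t\le\sum_I\delta_t+L/\eta$. Adding the three inequalities proves the claim, since $3L/\eta=\lambda/8$. For the second learner, we also condition on $A_t$ in $\E_t$.

(ii) Given the past and $A_t$, the increment of the virtual score lies in $[-1,1]$, has mean $\rho_h(y_t(A_t)-y_t(a))$, and has second moment at most $2\rho_h$. Apply \eqref{eq:mart} to both signs with $\alpha=\lambda/(16h)$. The deviation is at most $2\alpha\rho_hh+L/\alpha=\rho_h\lambda/4$.

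(iii) Fix $W$, and list the attempts to insert its members into $M$ in the order in which they occur. Multiply the indicator that all attempts so far have failed by the exponential of the sum of their success probabilities. This is a nonnegative supermartingale, because $(1-x)e^x\le1$. It ever exceeds $e^L$ with probability at most $e^{-L}$. The sum of the success probabilities is at least the current $w(W)$.

In total we have used at most $8NT^2$ events of probability at most $e^{-L}$.
\end{proof}

Call this event $\mathcal E$. The sums of losses and of $\delta_t,\delta'_t$ below are $O(NT)$, so $\mathcal E^c$ contributes $O(1)$ to their expectations. For an interval $I$, define
\[
G(I,a)=\sum_{t\in I}\bigl(y_t(A_t)-y_t(a)-\delta_t\bigr),
\]
and let $w_I$ be the weights when $I$ begins.

We use two independence properties. Realize the draws of the learners, the selectors and the insertions by independent uniform variables chosen in advance.
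\begin{itemize}
\item[(P1)] Until $I$ is processed, $\Gamma_I$ affects only the scores of $I$ and the actions played for its tests. It is therefore independent of the proposals and menus through the last round of $I$, jointly with the weights up to the moment when $I$ is processed.
\item[(P2)] The proposals $A_t$, the weights and the menu $M$ do not depend on the variables used for insertions into $M'$.
\end{itemize}

Fix $u\in\mathcal C$. By the definition of the selector, its regret equals $R_1+R_2+R_3$, where
\[
R_1=\E\sum_t\bigl(y_t(A_t)-y_t(u_t)-\delta_t\bigr),\qquad
R_2=\E\sum_t\delta_t-\frac13\,\E\sum_t\bigl(y_t(A_t)-y_t(A'_t)\bigr),
\]
and $R_3$ is the expected excess loss over $A_t$ in the rounds used by tests.

\paragraph{Step 1: the comparator.} A \emph{witness} is a complete block $I$ inside a segment of $u$, with action $a$, such that $G(I,a)\ge\lambda$ and $G(I',a)<\lambda$ for all blocks $I'\subsetneq I$. Witnesses are long and pairwise disjoint. Splitting a witness into halves shows that $G(I,a)<2\lambda$.

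If there are $m$ witnesses, removing them from the segments leaves at most $m+S$ intervals. These contain no block with $G\ge\lambda$ for the action of their segment. Each is a union of blocks of length $H$ and at most $2L$ shorter blocks. Hence
\begin{equation}\label{eq:R1}
R_1\lesssim L\lambda(\E m+S)+\lambda T/H .
\end{equation}

Work on $\mathcal E$, and let $I$ be a witness with action $a$. By (i), $a\notin M$ when $I$ begins, so $w_I(a)<1$. A proper suffix of $I$ is a union of at most $L-1$ proper sub-blocks, so every prefix $P$ has $G(P,a)\ge-(L-2)\lambda$. By (ii), if $a\in\Gamma_I$, the test does not stop and it passes.

Call the witness \emph{fresh} if $w_I(a)<1$ and $w(a)$ is still $w_I(a)$ just before $I$ is processed. By (P1), given that $I$ is a fresh witness, $a\in\Gamma_I$ has probability $1/J$. On $\mathcal E$, each such occurrence doubles $w(a)$, which can happen at most $L-1$ times for each of the $n$ actions. The expected number of fresh witnesses is therefore at most $J\{n(L-1)+T\,\PP(\mathcal E^c)\}\le nJL$.

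On $\mathcal E$, any other witness is in progress at a moment when the weight of its action doubles. At such a moment, each segment with that action has at most one witness in progress. There are thus at most $LS$ of these witnesses. We obtain $\E m\le nJL+LS+1$, and \eqref{eq:R1} gives
\[
R_1\lesssim L^2\lambda(S+nJ)+\lambda T/H .
\]

\paragraph{Step 2: the menus.} For a complete long block $I$, let $W_I=\{a:G(I,a)\ge\lambda/2\}$. This is empty or a sublevel set. On $\mathcal E$ it does not intersect $M$ when $I$ begins, by (i), so $w_I(W_I)\le L$ by (iii).

Call $I$ a \emph{hit} if $W_I$ intersects $M'$ when $I$ begins, and let $D$ be the number of hits. By (P2), the conditional probability of a hit is at least $1-e^{-w_I(W_I)}$. Since $1-e^{-x}\ge x/(2L)$ on $[0,L]$,
\[
\E D\ge\frac1{2L}\sum_I\E\bigl[w_I(W_I)\one\{w_I(W_I)\le L\}\bigr].
\]
On $\mathcal E$, the test $(I,a)$ can pass only if $a\in W_I\cap\Gamma_I$, by (ii). It then adds at most $w_I(a)$ to the total weight. Let $\Omega$ be the expected final total weight. The initial total is at most one, and $\mathcal E^c$ contributes at most one. By (P1),
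\[
\Omega\le2+\frac1J\sum_I\E\bigl[w_I(W_I)\one\{w_I(W_I)\le L\}\bigr]\le2+\frac{2L}{J}\,\E D .
\]
The insertion probabilities of an action sum to at most twice its final weight. Thus $\E\sum_t\delta_t$ and $\E\sum_t\delta'_t$ are both at most $9\eta T(1+2\Omega)$.

Some length has $D'\ge D/L$ hits. These blocks are disjoint, and their complement consists of at most $D'+S$ intervals. Apply (i) for the second learner, with a member of $W_I\cap M'$ on each of these hits and with index $0$ on the complement. On $\mathcal E$, this gives
\[
\sum_t\bigl(y_t(A_t)-y_t(A'_t)\bigr)\ge\frac{\lambda D'}{2}-\frac{\lambda(2D'+S)}{8}-\sum_t\delta'_t
\ge\frac{\lambda D}{4L}-\frac{\lambda S}{8}-\sum_t\delta'_t .
\]
Consequently,
\[
R_2\le12\eta T(1+2\Omega)-\frac{\lambda\,\E D}{12L}+O(\lambda S)
\le60\eta T+\Bigl(\frac{48L\eta T}{J}-\frac2\eta\Bigr)\E D+O(\lambda S).
\]
The coefficient of $\E D$ is nonpositive by the choice of $J$. Hence $R_2\lesssim\eta T+\lambda S$.

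\paragraph{Step 3: the tests.} In each round, a running test has conditional expected excess loss $\rho_h(y_t(a)-y_t(A_t))$, which is minus the expected increment of its score. Its final score is at least $-\rho_hL\lambda-1\ge-129L^2h/\lambda$. At most $(H/h)(S+T/H)$ blocks of length $h$ begin, each with at most $\kappa$ tests. There are at most $L$ lengths, so
\[
R_3\le\frac{129\kappa L^3H}{\lambda}\Bigl(S+\frac TH\Bigr)\le L^2\lambda\Bigl(S+\frac TH\Bigr).
\]
Adding the three bounds and using \eqref{eq:par} gives \eqref{eq:target}. This proves Theorem~\ref{thm:upper}. \qed

\subsection{The upper bound in Theorem~\ref{thm:users}}

Apply Theorem~\ref{thm:upper} to the actions $(x,1)\in\R^{d+1}$ and the losses $\ell_t=-(\vartheta_{c_t},\xi_t)/b$, where $b=8\sqrt{\log T}$, clipping observations to $[-1,1]$. The sequence of shared optimal actions belongs to $\mathcal C$. For every noise sequence with $\max_t|\xi_t|\le b/2$, the losses are admissible, and the sum inside \eqref{eq:stoch} is $b$ times the regret against this comparator. The other noise sequences contribute at most $4T^{-6}$. \qed

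\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\paragraph{Upper bound.} Form the rules of Appendix~\ref{app:ew} from a $1/T$-net of $\mathbb B^d$ with at most $(3T)^d$ points. This changes the regret by at most one, and $\log|\U|\lesssim(S+nd)\log T$. Put $\Lambda=8\log T$ and $\alpha=\sqrt{\log|\U|/(\Lambda T)}$. We may assume $\alpha\Lambda\le1$, since otherwise the bound $2T$ suffices.

Let $m_t=\sum_uq_t(u)u_t$ and $\beta_t=\max\{1-\|m_t\|,\alpha\Lambda\}$. With probability $1-\beta_t$, play $m_t/\|m_t\|$ and set $g_t=0$. Otherwise play $\zeta/\sqrt d$ for a uniform $\zeta\in\{-1,1\}^d$, and set
\[
g_t(u)=\beta_t^{-1}\operatorname{clip}_{[-\Lambda,\Lambda]}\bigl(\ip{\ell_t}{\zeta}\ip{\zeta}{u_t-m_t}\bigr).
\]
Then $\alpha|g_t(u)|\le1$, and the conditional mean of $X_t$ is within $\alpha\Lambda$ of $m_t$.

Before clipping, the product has mean $\ip{\ell_t}{u_t-m_t}$ and second moment at most $3\|u_t-m_t\|^2\le12$. By Hoeffding's inequality, it is clipped with probability at most $4e^{-\Lambda/4}=4T^{-2}$. By Cauchy--Schwarz, the conditional mean of $g_t(u)$ is within $7/T$ of $\ip{\ell_t}{u_t-m_t}$. Moreover,
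\[
\E_t\ip{q_t}{g_t^2}\le\frac3{\beta_t}\sum_uq_t(u)\|u_t-m_t\|^2\le\frac{3(1-\|m_t\|^2)}{\beta_t}\le6 .
\]
By \eqref{eq:ew}, the regret is at most $\log|\U|/\alpha+(6+\Lambda)\alpha T+15\lesssim\sqrt{(S+nd)T}\log T$.

\paragraph{Lower bound.} Use one user. First let the losses be independent random signs times the first basis vector $e_1$. The policy has expected loss zero. Choosing the better of $\pm e_1$ in each of $S$ phases of length $\lfloor T/S\rfloor$ shows that $R^*(\mathbb B^d)\gtrsim\sqrt{ST}$. This also covers bounded $T$.

Next use $n$ phases of length $h=\lfloor T/n\rfloor$, with zero losses afterwards. Put $\sigma=\frac14(1\wedge\sqrt{d/h})$ and $b=8\sqrt{\log T}$. Each phase draws its own $\theta\sim\mathcal N(0,I_d)$ and has $\ell_t=(\sigma\theta+\zeta_t)/(b\sqrt d)$, with independent $\zeta_t\sim\mathcal N(0,I_d)$. Extend the policy arbitrarily to observations outside $[-1,1]$.

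Playing $x\ne0$ is equivalent to observing $\sigma\ip{\theta}{x/\|x\|}$ with standard normal noise. The posterior covariance of $\theta$ is therefore $(I_d+Q)^{-1}$ for some $Q\succeq0$ with $\operatorname{tr}Q\le\sigma^2h$, and its trace is at least $d-\sigma^2h$. The posterior mean thus has expected squared norm at most $\sigma^2h\le d/16$. In every round, the expected loss of the policy is at least $-\sigma/(4b)$.

Since $\E\|\theta\|\ge\sqrt{2d/\pi}$, the action $-\theta/\|\theta\|$ has expected loss at most $-3\sigma/(4b)$. The expected regret is at least $\sigma nh/(2b)\gtrsim\sqrt{T(T\wedge nd)}/b$. By Gaussian concentration, all $\|\ell_t\|\le1$ except with probability $T^{-7}$. By Cauchy--Schwarz, the exceptional event contributes at most $2T^{-5/2}$. Hence some admissible sequence attains the claimed order. \qed

\section{Proof of Proposition~\ref{prop:par}}\label{app:par}

We use the following guarantee for phased elimination \citep{lattimore2020}. Suppose that $N$ actions have features in $\R^r$, the noise is $1$-subgaussian, and the bounded mean rewards are uniformly within an unknown $\Delta$ of a linear function of the features. Then the regret over $\tau$ rounds is $O(\sqrt{r\tau\log(N\tau)}+\Delta\tau\sqrt r\log\tau)$.

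We may assume that $\tau\ge3$ and that $\X$ spans $\R^d$. Change coordinates so that the design $\phi$ of Appendix~\ref{app:ew} has identity second moment. Then $\|x\|^2\le d$ on $\X$ and $\|\vartheta_i\|\le1$.

In the first two visits of each user, draw $X_t$ from $\phi$, at a total cost of at most $4S$. The two vectors $Y_tX_t$ are independent unbiased estimates $\hat\vartheta_i,\hat\vartheta'_i$ of $\vartheta_i$, each with expected squared norm at most $2d$. Let $\hat Q$ be the symmetric part of $S^{-1}\sum_i\hat\vartheta_i(\hat\vartheta'_i)^\top$, and let $Q=S^{-1}\sum_i\vartheta_i\vartheta_i^\top$. Then $\E\|\hat Q-Q\|_F\le2d/\sqrt S$.

Put $r=n\wedge d$. Let $\Pi$ project onto an $r$-dimensional space containing all $\vartheta_i$, and let $\hat\Pi$ project onto the top $r$ eigenvectors of $\hat Q$. Since $\operatorname{tr}(\hat\Pi\hat Q)\ge\operatorname{tr}(\Pi\hat Q)$,
\[
\frac1S\sum_i\|\vartheta_i-\hat\Pi\vartheta_i\|^2=\operatorname{tr}\bigl((\Pi-\hat\Pi)Q\bigr)\le\sqrt{2n}\,\|\hat Q-Q\|_F .
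\]
For each user, run phased elimination with the features $\hat\Pi x$. Its misspecification is at most $\sqrt d\,\|\vartheta_i-\hat\Pi\vartheta_i\|$. By Jensen's inequality, the expected average of these quantities is $O(n^{1/4}dS^{-1/4})$. Summing the guarantees over the users proves the proposition. \qed

\end{document}
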